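\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\creg}{\mathrm{creg}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\out}{\hat{\imath}}

\begin{document}
\title{Learning To Choose: Optimal Reductions from Cost-Sensitive to Binary Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A rule for choosing the cheapest of $k$ actions is often learned by training binary classifiers and combining their answers. Such a reduction is judged by how much it magnifies the regret of the classifiers. For 0-1 costs the factor can be a constant. For general costs the best known upper bound is linear in $k$, while the best known lower bound is a constant. We close this gap, and make our reduction consistent using the idea of learning to help, in which a server and a rejector are trained for a frozen client. We show that the best purely multiplicative guarantee has factor $(1/2+o(1))k$, but that an additive term $\delta$ lets $O(k\log(k/\delta))$ classifiers achieve factor $O(\sqrt{k})$. With $n\ge k^3$ classifiers the optimal factor is $\Theta(1+\sqrt{k/\log n})$ unless the regret is exponentially small. If no classifier is trained on the answers of another, the factor is $\Omega(k/\log^2(nk))$.
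\end{abstract}

\section{Introduction}
Many learning systems end by picking one of $k$ actions, each with its own uncertain cost. This problem, \emph{cost-sensitive classification}, is the subroutine behind standard methods for contextual bandits and structured prediction~\cite{survey}. It is often solved by a \emph{reduction} to binary classification. The binary classifiers will be imperfect, so we need to know how much their regret is magnified in the final decision.

Beygelzimer, Langford, and Ravikumar~\cite{ect} showed that for multiclass classification with the 0-1 loss the magnification need not depend on $k$. For general costs they gave the \emph{filter tree}, whose factor is linear in $k$. Their lower bounds for arbitrary reductions are constants. To our knowledge, the correct dependence on $k$ has remained open since.

The outer level of our reduction comes from the \emph{learning to help} framework of Wu and Sarwate~\cite{l2h}. There a legacy client cannot be retrained, so one trains a server to assist it and a rejector to decide when the client should be overruled. At the inner level of our reduction we keep a frozen interval estimate of a conditional mean. New classifiers learn either to reject the interval or to refine it, and the result is frozen in turn. At the outer level the client is the filter tree, and the server is the estimator built at the inner level.

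Our contributions are the following:
\begin{itemize}
\item we show that the best guarantee of the form ``cost regret $\le C\times$ binary regret'' has $C=(1/2+o(1))k$;
\item we give a consistent reduction with nearly linear running time whose factor is $O(\sqrt{k})$, up to an additive term that is exponentially small in the number of training rounds;
\item we find the optimal trade-off between this factor and the number $n\ge k^3$ of classifiers;
\item we prove that, with polynomially many classifiers, training for frozen models is necessary for this gain.
\end{itemize}

\section{Problem Formulation}
\noindent\textbf{Notation.} We write $[k]=\{1,\ldots,k\}$ and $(t)_+=\max(t,0)$. We set $\sign(0)=1$ and assume $k\ge2$.

An example is a pair $(x,c)\in\mathcal{X}\times[0,1]^k$ drawn from an unknown distribution $\mathbf{D}$, where $c_i$ is the cost of action $i$. Let $\mu(x)=\E[c\mid x]$. The \emph{cost regret} of a rule $\out\colon\mathcal{X}\to[k]$ is
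\begin{align}
\creg=\E\Big[\mu_{\out(x)}(x)-\min_i\mu_i(x)\Big].
\end{align}

A \emph{reduction with $n$ classifiers} consists of bounded measurable real functions
\[
\phi_j(c;b_1,\ldots,b_{j-1}),\qquad j\in[n],\quad b_l\in\{-1,+1\},
\]
and a decoder from $\{-1,+1\}^n$ to $[k]$. The classifiers $f_j\colon\mathcal{X}\to\{-1,+1\}$ are trained in order. Once $f_1,\ldots,f_{j-1}$ are frozen, we set $b_l=f_l(x)$ and give $f_j$ the input $x$ with label $\sign(\phi_j)$ and importance $|\phi_j|$. At test time the decoder is applied to $(f_1(x),\ldots,f_n(x))$. The reduction is \emph{non-adaptive} if no $\phi_j$ depends on the answers $b_l$. A classifier that also sees a tag computed from $c$ counts once for each possible value of the tag.

Given $x$, the weighted error of an answer $b$ is $\frac12\E[|\phi_j|-b\phi_j\mid x]$. The \emph{weighted regret} of $f_j$ is therefore
\begin{align}
R_j=\E\big[\big(-f_j(x)\,\E[\phi_j\mid x]\big)_+\big].
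\end{align}
Following~\cite[Eq.~(1)]{ect}, the \emph{binary regret} is
\begin{align}
\reg=\frac{\sum_j R_j}{\sum_j\E|\phi_j|},\label{eq:reg}
\end{align}
with $0/0=0$. This is the ordinary 0-1 regret on the single binary problem obtained by pooling the examples and sampling them by importance~\cite{costing}. Choosing the classifiers optimally in order always gives $\reg=0$.

We seek bounds on $\creg$ in terms of $\reg$ that hold for every $\mathbf{D}$ and all classifiers. A reduction has \emph{ratio} $C$ if $\creg\le C\,\reg$ always holds.

\section{Related Work}
\subsection{Reductions to Binary Classification}
The Probing reduction~\cite{probing} estimates a probability by comparing it with fixed thresholds. Sensitive error correcting output codes~\cite{secoc} estimate costs by combining thresholds with a Hadamard code. Both control a squared error, so the resulting decision bounds grow like $\sqrt{\reg}$.

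The filter tree is a single-elimination tournament with a classifier at each match. It has ratio $k-1$ by~\cite[Theorem~2]{ect}. Theorem~4 of that paper states the sharper value $k/2$, which we discuss in Section~\ref{sec:examples}. For the 0-1 loss the same paper obtains a constant ratio by error-correcting tournaments. It also proves a lower bound of $2$, or of $3$ under a restriction on the number of classifier calls.

\subsection{Training for a Frozen Model}
Separately trained rejectors appear in the work of Cortes, DeSalvo, and Mohri~\cite{cdm}. Wu and Sarwate~\cite{l2h} freeze the client and train the rejector together with a helper. They study binary labels and do not consider reductions. Ordered training is also used by the filter tree; see~\cite{survey} for a discussion of adaptive reductions.

Several of our tools have earlier sources. Binary search with backtracking is due to Feige et al.~\cite{frpu}. Here a wrong answer may be almost free, which calls for a different output rule and analysis. Writing a vector as a mixture of fixed points, including Hadamard points, is used in gradient quantization~\cite{vqsgd}. Our mixtures also use four-wise independence~\cite{abi} and the fourth moment method~\cite{berger}. The proof of Theorem~\ref{thm:lower} resembles lower bounds for estimation under communication constraints~\cite{how}. The comparison of a polynomial with its gradient in Theorem~\ref{thm:nonadaptive} follows an idea of Kane~\cite{kane}.

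\section{Learning to Help a Frozen Tournament}

\subsection{Multiplicative Guarantees}
We first determine the best ratio when any finite number of classifiers is allowed.

\begin{theorem}\label{thm:ratio}
No reduction has ratio smaller than $(k-1)/2$. There is a reduction with ratio $k/2+O(k^{2/3})$.
\end{theorem}

The proof is in Appendix~\ref{app:ratio}. In particular, the constant ratio of error-correcting tournaments cannot be extended to general costs. However, the hard instances have cost gaps on $k$ widely separated scales, all tending to zero. The next two subsections show that the obstruction disappears once exponentially small gaps may be ignored.

\subsection{Training the Server}
The server estimates the conditional mean of a probability vector, with an $\ell_1$ error that is linear in the regret.

\begin{theorem}\label{thm:server}
Suppose each example comes with a probability vector $w\in\mathbb{R}^N$, and let $p(x)=\E[w\mid x]$. For every integer $L\ge1$ there is a scheme with $9NL$ classifiers, trained in $3L$ rounds, whose importances sum to at most $1$ on every example. Their answers determine an estimate $\hat p(x)$ with
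\begin{align}
\E\|\hat p(x)-p(x)\|_1\le45\sum_jR_j+N^22^{-L}.
\end{align}
\end{theorem}

The algorithm is in Appendix~\ref{app:algorithm} and the proof is in Appendix~\ref{app:server}. For each coordinate $v$ we keep an interval that is claimed to contain $p_v(x)$. In each round two rejectors check the endpoints of the frozen interval, and a helper chooses a subinterval. If an endpoint $\tau$ is rejected, then two classifiers have given opposite answers about $\tau$, and their regrets add up to exactly $|p_v(x)-\tau|$. Thus $\tau$ is itself an estimate whose error has been paid for. If rejections are rare, the interval becomes very short instead.

\subsection{Regret Bound}
To apply Theorem~\ref{thm:server} we express costs as probability vectors. Call $u_1,\ldots,u_N\in\mathbb{R}^k$ \emph{anchors of spread} $\lambda\ge1$ if their convex hull contains $[0,1]^k$ and any two entries of the same anchor differ by at most $\lambda$.

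\begin{lemma}\label{lem:anchors}
There are explicit anchors with
\begin{enumerate}
\item[(a)] $N\le4k$ and $\lambda=\sqrt{k}$;
\item[(b)] $N\le4k^22^B$ and $\lambda=\sqrt{3\lceil k/B\rceil}$, for any $B\in[k]$.
\end{enumerate}
\end{lemma}

Write $c=\sum_vw_v(c)u_v$ with $w(c)$ a probability vector. Our reduction has three parts. The \emph{client} $m(x)$ is the filter tree. The \emph{server} $e(x)$ picks the smallest coordinate of $\sum_v\hat p_v(x)u_v$. With both frozen, a \emph{rejector} $r(x)$ is trained with $\phi=c_{e(x)}-c_{m(x)}$. We output $m(x)$ if $r(x)=+1$ and $e(x)$ otherwise.

\begin{theorem}\label{thm:main}
Given $N$ anchors of spread $\lambda$ and an integer $L\ge1$, this reduction uses $9NL+k$ classifiers and satisfies
\begin{align}
\creg\le\min\big\{3(k-1)\,\reg,\ 135\lambda\,\reg+\lambda N^22^{-L}\big\}.
\end{align}
In particular, for any $\delta\in(0,1)$ the anchors in Lemma~\ref{lem:anchors}(a) give
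\begin{align}
\creg\le135\sqrt{k}\,\reg+\delta
\end{align}
with $O(k\log(k/\delta))$ classifiers. Training and testing then take $O(k\log(k/\delta))$ arithmetic operations and classifier calls per example.
\end{theorem}

Lemma~\ref{lem:anchors} and Theorem~\ref{thm:main} are proved in Appendix~\ref{app:main}. The client makes the reduction consistent, since $\reg=0$ forces $\creg=0$. The server makes it robust: the bound is informative for $\reg$ up to order $1/\sqrt{k}$, whereas the filter tree bound requires order $1/k$. By Theorem~\ref{thm:ratio}, the term $\delta$ cannot be removed.

\subsection{Lower Bounds}
The next bound holds at every regret level, so a small additive term does not evade it.

\begin{theorem}\label{thm:lower}
For every reduction with $n$ classifiers and every $\rho>0$, there are a distribution and classifiers with $\reg\le\rho$ and
\begin{align}
\creg\ge\min\left\{\frac18,\ \frac{\rho}{128}\max\left\{1,\sqrt{\frac{k}{2\ln(2n)}}\right\}\right\}.
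\end{align}
\end{theorem}

Let $\Psi_{k,n}(\rho)$ be the infimum, over reductions with at most $n$ classifiers, of the worst cost regret subject to $\reg\le\rho$.

\begin{corollary}\label{cor:tight}
For all sufficiently large $k$, all $n\ge k^3$, and all $\rho\in[2^{-n^{1/7}},1]$,
\begin{align}
\Psi_{k,n}(\rho)=\Theta\left(\min\left\{1,\ \rho\Big(1+\sqrt{k/\log n}\Big)\right\}\right),
\end{align}
with universal constants.
\end{corollary}

Both are proved in Appendix~\ref{app:lower}. A factor independent of $k$ is thus possible with an additive term, but it takes $2^{\Theta(k)}$ classifiers. Finally, we show that the gain depends on training for frozen models.

\begin{theorem}\label{thm:nonadaptive}
There is a universal $\gamma>0$ with the following property. For every non-adaptive reduction with $n$ classifiers and every $\rho>0$, there are a distribution and classifiers with $\reg\le\rho$ and
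\begin{align}
\creg\ge\min\left\{\frac18,\ \frac{\gamma k\rho}{\ln^2(nk)}\right\}.
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:nonadaptive}. With polynomially many classifiers, adaptivity therefore gives a quadratic improvement, up to logarithmic factors.

\section{Examples}\label{sec:examples}
\textbf{Costs Determined by a Label.} Suppose $c$ is column $y$ of a fixed matrix with entries in $[0,1]$, where $y\in[N]$ is an observed label. Take $w$ to be the indicator vector of $y$ and use the columns in place of the anchors. Theorem~\ref{thm:server} and inequality~\eqref{eq:plugin} below, with $\lambda=1$, show that the server alone satisfies $\creg\le45\,\reg+\delta$. It uses $O(N\log(N/\delta))$ classifiers, and the same classifiers work for every cost matrix and every number of actions.

\textbf{Random Costs in the Filter Tree.} The proof of the value $k/2$ in~\cite[Theorem~4]{ect} fixes one cost vector at a time. Under definition~\eqref{eq:reg} it does not extend to costs that are random given $x$. Take $k=4$, a single input, and a small $\epsilon>0$. Let $c$ be $(0,1,1,0)$ or $(1,0,0,1-2\epsilon)$ with equal probability. Suppose $1$ beats $2$, $3$ beats $4$, and $1$ beats $3$. Then $\creg=\epsilon$ and $\reg=\epsilon/(3-\epsilon)$, so the ratio approaches $k-1$. For this reason Theorem~\ref{thm:ratio} includes its own upper bound.

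\textbf{Size of the Constants.} We have not optimized the constants or run experiments. The server's factor $45\sqrt{k}$ falls below $k-1$ at roughly two thousand actions. For the full reduction this happens at roughly eighteen thousand.

\section{Conclusion}
We determined how much regret must be magnified when cost-sensitive classification is reduced to binary classification. The best exact ratio is asymptotically $k/2$. Above an exponentially small regret level, a server and a rejector trained for frozen models bring the factor down to order $1+\sqrt{k/\log n}$ for $n\ge k^3$, and this is optimal.

For nearly linear $n$, our bounds differ by a factor of order $\sqrt{\log k}$. Our lower bounds also count classifiers rather than running time. It would be interesting to know whether a polynomial-time reduction with exponentially many implicitly represented classifiers can achieve a constant factor with a small additive term.

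\onecolumn
\appendix

\subsection{Two facts used in the proofs}\label{app:facts}
\emph{Tournaments.} A match between actions $i$ and $i'$ uses $\phi=c_{i'}-c_i$, and $i$ wins if the answer is $+1$. Given $x$, the winner's mean cost exceeds $\min(\mu_i,\mu_{i'})$ by exactly the weighted regret of the match. In a single-elimination tournament, follow the path from the best entrant to the final. This gives
\begin{align}
\mu_{\mathrm{winner}}\le\min_{\text{entrants }i}\mu_i+(\text{sum of the weighted regrets of all matches}).\label{eq:tournament}
\end{align}
This is the argument of~\cite[Theorem~2]{ect}. It remains valid when the pairings depend on earlier answers.

\emph{Binary costs.} In the lower bounds we take $c=(\mathbf{1}-\xi)/2$ with $\xi\in\{-1,+1\}^k$, so the best action maximizes $\E\xi_i$. Every function of $\xi$ has an expansion $\phi(\xi)=\sum_{S\subseteq[k]}\hat\phi(S)\prod_{i\in S}\xi_i$. For $z\in[-1,1]^k$, let $P_z$ be the product distribution with $\E\xi=z$. Then
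\begin{align}
g(z):=\E_{P_z}\phi=\sum_S\hat\phi(S)\prod_{i\in S}z_i\label{eq:multilinear}
\end{align}
is multilinear. The distribution $P_0$ is uniform, $|\hat\phi(S)|\le\E_{P_0}|\phi|$, and $\sum_S\hat\phi(S)^2=\E_{P_0}\phi^2$.

\subsection{Proof of the optimal ratio (Theorem~\ref{thm:ratio})}\label{app:ratio}
\subsubsection{Lower bound}
Use a single input. Put $t_i=\eta^{2^i}$ and $z=(-t_1,\ldots,-t_k)$, and let $\eta\downarrow0$. Different sets $S$ give different powers $\prod_{i\in S}t_i$ of $\eta$. Hence every nonzero polynomial of the form~\eqref{eq:multilinear} has a single \emph{leading set}, whose term dominates all the others at every point $(\pm t_1,\ldots,\pm t_k)$.

Choose the answers in order. Given $b_1,\ldots,b_{j-1}$, let $g_j$ be the polynomial of $\phi_j$, and let $b_j$ be the sign of $g_j(z)$ for all sufficiently small $\eta$. This fixes every $\phi_j$ and the output $\out$. Let $\alpha_j=\E_{P_0}|\phi_j|$ and $W=\sum_j\alpha_j$. When $g_j\ne0$, let $S_j$ be its leading set. By averaging, some $i\ne\out$ satisfies
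\[
\sum_{j:S_j=\{i\}}\alpha_j\le\frac{W}{k-1}.
\]

Obtain $z'$ from $z$ by changing coordinate $i$ to $+t_i$. Let the true distribution be $P_{z'}$ and keep the same answers. Then $\creg\ge t_i/2$. A classifier with $g_j=0$ has no regret. For the others there are three cases:
\begin{itemize}
\item if $i\notin S_j$, the leading term keeps its sign, so $R_j=0$ for small $\eta$;
\item if $i\in S_j$ and $|S_j|\ge2$, then $R_j\le|g_j(z')|=o(t_i)$;
\item if $S_j=\{i\}$, then $R_j\le|g_j(z')|\le(\alpha_j+o(1))t_i$.
\end{itemize}
If $W=0$, then $\reg=0<\creg$ and there is no finite ratio. Otherwise the denominator of~\eqref{eq:reg} tends to $W$, so $\reg\le(1+o(1))t_i/(k-1)$. Letting $\eta\downarrow0$ proves the bound.

\subsubsection{Upper bound}
Run $J=\lceil k^{2/3}\rceil$ tournaments on all $k$ actions, with every $\phi$ divided by $J$. Then run one unscaled tournament on the $J$ winners. The best of these winners is no worse than their average, so~\eqref{eq:tournament} gives $\creg\le\sum_jR_j$. It remains to choose pairings for which the total importance is always at most $k/2+O(k^{2/3})$.

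Consider a level at which each of the $J$ tournaments has $s\ge2$ survivors. Order each set of survivors uniformly and independently, and pair consecutive entries, with a bye if $s$ is odd. For a fixed $c\in\{0,1\}^k$, let $Z$ be the sum of $|c_i-c_{i'}|$ over all these pairs. Each pair contributes $1$ with probability at most $s/(2(s-1))$, so
\[
\E Z\le\frac J2\big(\lfloor s/2\rfloor+1\big).
\]
A transposition changes $Z$ by at most $2$. Revealing the $Js$ entries one at a time therefore gives a martingale with increments at most $2$. Azuma's inequality yields $P(Z\ge\E Z+\sqrt{8Jsk})\le\exp(-k)<2^{-k}$. By a union bound, some choice of pairings satisfies
\[
Z\le\frac J2\big(\lfloor s/2\rfloor+1\big)+\sqrt{8Jsk}
\]
for all $c\in\{0,1\}^k$. By convexity it does so for all $c\in[0,1]^k$. Fix one such choice for every possible list of survivor sets.

There are $\lceil\log_2k\rceil$ levels, over which $\sum\lfloor s/2\rfloor=k-1$ and $\sum\sqrt s=O(\sqrt k)$. After dividing by $J$ and adding the last tournament, the total importance is at most
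\[
\frac{k-1}{2}+O(\log k)+O(k/\sqrt J)+J=\frac k2+O(k^{2/3}).
\]

\subsection{The server algorithm}\label{app:algorithm}
Define an infinite binary tree of intervals with root $[0,\infty)$. A node $[a,\infty)$ is split at $2a+1/N$, and a bounded node $[a,a']$ is split at its midpoint. By induction, the split point and any finite upper endpoint of a node with lower endpoint $a$ are at most $2a+1/N$.

For each input $x$, each coordinate $v\in[N]$ has a current node, initially the root. This node depends only on the frozen answers of earlier rounds.

\subsubsection{Training Stage}
There are $3L$ rounds, each with three new classifiers per coordinate. A counter starts at $0$. Each round proceeds as follows.
\begin{enumerate}
\item Add the lower endpoints of all $N$ current nodes to the counter. If it now exceeds $6L$, \emph{stop}: on this input, the classifiers of this and all later rounds have $\phi=0$.
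\item For each $v$, ask about the lower endpoint, the upper endpoint, and the split point of its node. The classifier for a threshold $\tau$ uses
\[
\phi=\frac{w_v-\tau}{45L}.
\]
The answer $+1$ asserts $p_v\ge\tau$, and $-1$ asserts $p_v\le\tau$. For $\tau=0$ and $\tau=\infty$ we set $\phi=0$ and substitute the answers $+1$ and $-1$, respectively.
\item If the answer at the lower endpoint is $-1$, or the answer at the upper endpoint is $+1$, that endpoint is \emph{rejected} and we move to the parent. If both are rejected, we record the lower one. Otherwise we move to the child indicated by the answer at the split point.
\end{enumerate}
No endpoint of the root can be rejected, so the walk is well defined.

\subsubsection{Testing Stage}
Run the same walks. If they stop, output $\hat p=0$. Otherwise coordinate $v$ collects two kinds of \emph{votes}:
\begin{itemize}
\item each upward move votes for its recorded rejected endpoint;
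\item each node of depth greater than $L$ on the path from the root to the final node votes for its lower endpoint.
\end{itemize}
Replace every vote above $1$ by $1$, and let $\hat p_v$ be the average of the votes.

\subsection{Proof of the server bound (Theorem~\ref{thm:server})}\label{app:server}
\emph{Total importance.} Consider an executed round, and let $a_v$ be the lower endpoints. Before division by $45L$, its importances sum to at most
\[
\sum_v\big(3w_v+a_v+2(2a_v+1/N)\big)=5+5\sum_va_v.
\]
The lower endpoints of all executed rounds sum to at most $6L$. The total is therefore at most $15L+30L=45L$, as required.

Now fix $x$ and write $p=p(x)$. Define the \emph{penalty} of an answer to be $45L$ times its conditional weighted regret. It equals $(\tau-p_v)_+$ for the answer $+1$ and $(p_v-\tau)_+$ for the answer $-1$. The penalty of a move is the sum over its three answers. Let $A_v$ be the total penalty of coordinate $v$, and let $A=\sum_vA_v$. Since $\E A=45L\sum_jR_j$, it suffices to show that
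\begin{align}
\|\hat p-p\|_1\le A/L+N^22^{-L}.\label{eq:pointwise}
\end{align}
Both endpoints of a child are among the thresholds asked at its parent. A downward move into an interval $I$ therefore asserts both inequalities that define $I$, and its penalty is at least $\mathrm{dist}(p_v,I)$.

\emph{If the walks stop.} The counter is a sum of lower endpoints over at most $3L$ visits per coordinate. Visits to the root contribute $0$. Charge every other visit to a downward move as follows. If the visit ends with a downward move, charge that move. Otherwise it ends with an upward move or with the stop, and we charge the most recent downward move into its node. Each downward move is charged at most twice.

If the visited node has lower endpoint $a$, then the charged move enters an interval whose lower endpoint is at least $a$. So $a$ is at most $p_v$ plus the penalty of that move. Summing over visits gives
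\[
6L<3L\sum_vp_v+2A=3L+2A.
\]
Hence $A>L$. As $\|\hat p-p\|_1=1$, inequality~\eqref{eq:pointwise} holds.

\emph{If the walks do not stop.} Fix $v$. Suppose its walk makes $U$ upward moves and ends at depth $d$, so that $2U+d=3L$. The number of votes is
\[
U+(d-L)_+\ge\frac{3L-d}{2}+\frac{d-L}{2}=L.
\]
We may assume $2^L\ge N$, since otherwise~\eqref{eq:pointwise} follows from $\hat p,p\in[0,1]^N$.

Match each upward move with the downward move that it undoes. These two moves contain opposite answers about the rejected endpoint $\tau$. Their penalties therefore sum to at least $(\tau-p_v)_++(p_v-\tau)_+=|\tau-p_v|$, which bounds the error of the vote $\min(\tau,1)$.

The unmatched downward moves enter the nodes of the final path, one move per node. Consider such a node $I$, of depth $d'>L$ and with lower endpoint $a$. If $a\ge1$, its vote has error $1-p_v\le\mathrm{dist}(p_v,I)$.

Suppose instead that $a<1$. The unbounded node of depth $l$ has lower endpoint $(2^l-1)/N$. So the last unbounded node on the path to $I$ has a depth $l$ with $2^l\le N$, and in particular $l<d'$. Its bounded child has length $2^l/N$. Hence $I$ has length
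\[
\frac{2^l}{N}\,2^{-(d'-l-1)}\le N2^{1-d'}\le N2^{-L},
\]
and its vote has error at most $\mathrm{dist}(p_v,I)+N2^{-L}$.

Different votes are charged to disjoint sets of moves. Averaging gives $|\hat p_v-p_v|\le A_v/L+N2^{-L}$, and summing over $v$ proves~\eqref{eq:pointwise}.

\subsection{Proof of the regret bound (Lemma~\ref{lem:anchors} and Theorem~\ref{thm:main})}\label{app:main}
\subsubsection{The anchors}
It is enough to find $\sigma_1,\ldots,\sigma_N\in\{-1,+1\}^k$ with
\begin{align}
[-1,1]^k\subseteq\lambda\,\mathrm{conv}\{\sigma_1,\ldots,\sigma_N\},\label{eq:hull}
\end{align}
since then $u_v=(\mathbf{1}+\lambda\sigma_v)/2$ are anchors of spread $\lambda$.

For (a), let $K\in[k,2k)$ be a power of two, and let $h_1,\ldots,h_K$ be the rows of the Walsh--Hadamard matrix. Pad $\xi\in[-1,1]^k$ with zeros. Then $\xi=\sum_ly_lh_l$ with $y_l=\langle h_l,\xi\rangle/K$, and
\[
\|y\|_1\le\sqrt K\|y\|_2=\|\xi\|_2\le\sqrt k.
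\]
Give $\pm h_l$ the weight $(\pm y_l)_+/\sqrt k$, and divide the remaining mass equally among all $2K$ vectors. Restricting to the first $k$ coordinates proves~\eqref{eq:hull} with $\lambda=\sqrt k$. The fast Walsh--Hadamard transform computes both $w(c)$ and $\sum_v\hat p_vu_v$ in $O(k\log k)$ operations.

For (b), let $s=\lceil k/B\rceil$ and let $q\in(s,2s]$ be a power of two. Choose distinct nonzero $\zeta_1,\ldots,\zeta_s\in\mathbb{F}_q$. For independent uniform $\beta,\beta'\in\mathbb{F}_q$, the signs $h_i=(-1)^{\mathrm{Tr}(\beta\zeta_i+\beta'\zeta_i^3)}$ are unbiased and four-wise independent~\cite{abi}. Take all vectors $(\pm h,\ldots,\pm h)$ with $B$ blocks and one free sign per block, restricted to $k$ coordinates. There are at most $q^22^B\le4k^22^B$ of them.

For $\theta'\in\mathbb{R}^s$, the variable $Z=\langle h,\theta'\rangle$ has $\E Z^2=\|\theta'\|_2^2$ and $\E Z^4\le3\|\theta'\|_2^4$. H\"older's inequality $\E Z^2\le(\E|Z|)^{2/3}(\E Z^4)^{1/3}$ gives $\E|Z|\ge\|\theta'\|_2/\sqrt3\ge\|\theta'\|_1/\sqrt{3s}$. Pad any $\theta\in\mathbb{R}^k$ with zeros and split it into blocks $\theta^1,\ldots,\theta^B$. Then
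\[
\max_v\langle\sigma_v,\theta\rangle=\max_h\sum_l|\langle h,\theta^l\rangle|\ge\sum_l\E|\langle h,\theta^l\rangle|\ge\frac{\|\theta\|_1}{\sqrt{3s}}.
\]
The support function of the cube is $\|\theta\|_1$, so~\eqref{eq:hull} holds with $\lambda=\sqrt{3s}$. For a measurable choice of $w(c)$, take the representing probability vector of least Euclidean norm.

\subsubsection{The reduction}
Divide each $\phi$ of the filter tree by $k-1$. The client, the server, and the rejector then each have total importance at most $1$ on every example. Their total weighted regrets therefore satisfy $R_m+R_e+R_r\le3\,\reg$. They use $k-1$, $9NL$, and $1$ classifiers, respectively.

By~\eqref{eq:tournament}, the client has cost regret at most $(k-1)R_m$. For the server, fix $x$, let $i$ be a best action, and write $e=e(x)$. We have $\mu=\sum_vp_vu_v$, and the choice of $e$ gives $\sum_v\hat p_v(u_{v,e}-u_{v,i})\le0$. Hence
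\begin{align}
\mu_e-\mu_i\le\sum_v(p_v-\hat p_v)(u_{v,e}-u_{v,i})\le\lambda\|p-\hat p\|_1.\label{eq:plugin}
\end{align}
By Theorem~\ref{thm:server}, the server has cost regret at most $45\lambda R_e+\lambda N^22^{-L}$. The rejector is a match between $m(x)$ and $e(x)$, so
\[
\creg\le R_r+\min\big\{(k-1)R_m,\ 45\lambda R_e+\lambda N^22^{-L}\big\}.
\]
This implies the first claim. For the second, use the anchors in (a) with $L=\lceil\log_2(\lambda N^2/\delta)\rceil$. Each round takes $O(N)$ operations.

\subsection{Proof of the lower bound for $n$ classifiers (Theorem~\ref{thm:lower} and Corollary~\ref{cor:tight})}\label{app:lower}
Use a single input, and let $\E$ denote expectation under $P_0$. Choose the answers $b_j=\sign(\E\phi_j)$ in order. This fixes every $\phi_j$ and the output $\out$. Put $\Phi=\sum_j|\phi_j|$ and $W=\E\Phi$, and define
\[
G=\{\xi:\Phi(\xi)\le8W\text{ and }\Phi(-\xi)\le8W\}.
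\]
The set $G$ is symmetric, and Markov's inequality gives $P_0(G^c)\le1/4$. For $\epsilon\in(0,1/2]$ and $i\in[k]$, let
\[
Q_i(\xi)=\big(1+\epsilon\,\xi_i\mathbf{1}_G(\xi)\big)P_0(\xi).
\]
This is a probability distribution because $G$ is symmetric. Under $Q_i$, the mean of $\xi_i$ is $\epsilon P_0(G)\ge3\epsilon/4$. For $l\ne i$, the mean of $\xi_l$ is $-\epsilon\E[\xi_i\xi_l\mathbf{1}_{G^c}]\le\epsilon/4$. If we keep the same answers and $i\ne\out$, then $\creg\ge\epsilon/4$.

Since $b_j\E\phi_j\ge0$, the weighted regret of classifier $j$ under $Q_i$ is at most $\epsilon|\E[\phi_j\xi_i\mathbf{1}_G]|$. Let $\sigma_j\in\{-1,+1\}^k$ list the signs of these $k$ expectations. Then
\begin{align*}
\sum_i\sum_j|\E[\phi_j\xi_i\mathbf{1}_G]|
=\E\Big[\mathbf{1}_G\sum_j\phi_j\langle\sigma_j,\xi\rangle\Big]
\le8W\,\E\max_j|\langle\sigma_j,\xi\rangle|
\le8Wk\kappa,
\end{align*}
where $\kappa=\min\{1,\sqrt{2\ln(2n)/k}\}$. The last step is the standard bound on the maximum of $2n$ sub-Gaussian variables with variance proxy $k$, together with $|\langle\sigma_j,\xi\rangle|\le k$.

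Some $i\ne\out$ therefore has total weighted regret at most $8\epsilon Wk\kappa/(k-1)\le16\epsilon W\kappa$. Since $Q_i\ge P_0/2$, the denominator of~\eqref{eq:reg} is at least $W/2$. Thus $\reg\le32\epsilon\kappa$, which also holds when $W=0$. Taking $\epsilon=\min\{1/2,\rho/(32\kappa)\}$ proves Theorem~\ref{thm:lower}.

This gives the lower bound in Corollary~\ref{cor:tight}. For the upper bound, use Lemma~\ref{lem:anchors}(b) with $B=\min\{k,\lfloor(\log_2n)/6\rfloor\}$. Then $N\le4n^{5/6}$ and $\lambda=O(1+\sqrt{k/\log n})$. Put $L=\lfloor(n-k)/(9N)\rfloor=\Omega(n^{1/6})$. The reduction of Theorem~\ref{thm:main} has at most $n$ classifiers, and $N^22^{-L}\le2^{-n^{1/7}}\le\rho$ for large $k$. Hence $\reg\le\rho$ implies $\creg\le\min\{1,136\lambda\rho\}$.

\subsection{Proof of the non-adaptive lower bound (Theorem~\ref{thm:nonadaptive})}\label{app:nonadaptive}
The functions $\phi_j$ are now fixed. If they all vanish on binary costs, fix any answers and give cost $1$ to the output and cost $0$ to the other actions. Then $\reg=0$ and $\creg=1$. Otherwise, rescale so that $\max_\xi\sum_j|\phi_j(\xi)|=1$, attained at $\xi^*$. Let $g_j$ be as in~\eqref{eq:multilinear}, and let $\alpha_j=\E_{P_0}|\phi_j|$, so that $\sum_j\alpha_j\le1$. In Steps 1--3, $z$ is uniform on $[-1/2,1/2]^k$ and expectations are over $z$.

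\emph{Step 1: radial derivatives are small.} Let $d=\lceil2\log_3(3n)\rceil$. We claim that
\begin{align}
\sum_j\E|\langle z,\nabla g_j(z)\rangle|\le2d.\label{eq:radial}
\end{align}
Fix $j$ and define the polynomial
\[
H(t)=\E\big[\sign(\langle z,\nabla g_j(z)\rangle)\,g_j(tz)\big]=\sum_lH_lt^l,
\]
so that $H'(1)=\E|\langle z,\nabla g_j(z)\rangle|$. For $|t|\le2$, the average of $P_{tz}$ over $z$ is $P_0$, and hence $|H(t)|\le\alpha_j$. The multilinear monomials in $z$ are orthogonal, $\E z_i^2=1/12$, and $\sum_S\hat\phi_j(S)^2\le1$. The Cauchy--Schwarz inequality therefore gives $|H_l|\le12^{-l/2}$.

Put $\theta=\sum_{l>d}3^{-l/2}$, so that $2\theta\le3^{1-d/2}\le1/n$. The terms of degree above $d$ contribute at most $\theta$ to $|H(t)|$ on $[-2,2]$. Since $l\le2^l$, they also contribute at most $\theta$ to $|H'(1)|$. Bernstein's inequality states that a polynomial $F$ of degree at most $d$ satisfies
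\[
|F'(t)|\le\frac{d}{\sqrt{4-t^2}}\max_{[-2,2]}|F|\qquad\text{for }|t|<2.
\]
Applying it to the remaining terms gives $H'(1)\le d(\alpha_j+\theta)+\theta\le d(\alpha_j+1/n)$. Summing over $j$ proves~\eqref{eq:radial}.

\emph{Step 2: integration by parts.} Let $\omega_i=(1/4-z_i^2)/2$. Then $0\le\omega_i\le1/8$ and $\E\omega_i=1/12$. Integration by parts gives $\E[\omega_i\partial_iF]=\E[z_iF]$ for continuously differentiable $F$. Put $\eta=1/(nk)$ and $\psi(t)=\sign(t)\ln(1+|t|/\eta)$, so that $\psi'(t)=1/(|t|+\eta)$. Apply the identity to $F=\psi(g_j)\,\partial_ig_j$. Since $\partial_i^2g_j=0$ and $|g_j|\le1$, inequality~\eqref{eq:radial} gives
\begin{align}
\E\sum_{i,j}\omega_i\frac{(\partial_ig_j)^2}{|g_j|+\eta}
=\sum_j\E\big[\psi(g_j)\langle z,\nabla g_j\rangle\big]
\le2d\ln(1+nk).\label{eq:parts}
\end{align}

\emph{Step 3: hiding a good action.} Given $z$, use the answers $b_j=\sign(g_j(z))$, and let $\out(z)$ be the output. Obtain $z^i$ from $z$ by setting coordinate $i$ to $1$. If $i\ne\out(z)$, the cost regret under $P_{z^i}$ is at least $1/4$.

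Let $R(z,i)$ be the total weighted regret under $P_{z^i}$. By multilinearity, $g_j(z^i)=g_j(z)+(1-z_i)\partial_ig_j(z)$. Using $(t-y)_+\le t^2/(4y)$ for $y>0$, we obtain
\[
R(z,i)\le\sum_j\Big(\tfrac32|\partial_ig_j|-|g_j|\Big)_+
\le n\eta+\sum_j\frac{(\partial_ig_j)^2}{|g_j|+\eta}.
\]
By~\eqref{eq:parts}, $\E\sum_i\omega_iR(z,i)\le1/12+2d\ln(1+nk)$. On the other hand, $\E\sum_{i\ne\out(z)}\omega_i\ge k/12-1/8\ge k/48$. Hence there are $z$ and $i\ne\out(z)$ with
\[
R(z,i)\le\bar R:=\frac{4+96\,d\ln(1+nk)}{k}=O\left(\frac{\ln^2(nk)}{k}\right).
\]

\emph{Step 4: the distribution.} Use two inputs. The first has probability $\epsilon\le1/2$, cost distribution $P_{z^i}$, and the answers from Step 3. The second has the fixed cost vector given by $\xi^*$ and the answers $\sign(\phi_j(\xi^*))$. It contributes no weighted regret, and it contributes $1-\epsilon\ge1/2$ to the denominator of~\eqref{eq:reg}. Thus $\reg\le2\epsilon\bar R$ and $\creg\ge\epsilon/4$. Taking $\epsilon=\min\{1/2,\rho/(2\bar R)\}$ completes the proof.

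\end{document}
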